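# Which Neural Network Architectures Can Be Verified in Polynomial Time? A Path-Counting Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how the cost of verifying a Rectified Linear Unit (ReLU) Neural Network (NN) with a fixed number of inputs depends on its architecture, which may be any directed acyclic graph. We show that the cost is governed by the number of paths from the input to the output. If a class of architectures has polynomially many paths, then its NNs can be verified in polynomial time. For every other class they cannot, assuming a non-uniform Exponential Time Hypothesis. This dichotomy holds for all graphs when two or more outputs are computed in parallel. It also holds for all graphs when the NN controls a linear system with at least two states for at least two steps. For a single output in open loop, it holds for graphs with input and output skip connections and for graphs with at least three channels. The main step is to program an arbitrary graph with $\pi$ paths so that it computes any prescribed composition of $\Omega(\log\pi)$ absolute values. Finally, we show that the single-output case does need a hypothesis, by giving a polynomial-time verifier for a family with exponentially many paths.

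## I. Introduction

A Neural Network (NN) that controls a safety-critical system must be verified before it is deployed. Its architecture, however, is chosen long before its weights are known. A designer therefore needs to know which architectures keep verification affordable, whatever the outcome of training.

On the one hand, verification is intractable when the input dimension grows [2], [3]. On the other hand, controllers often have few inputs, and Ferlez and Shoukry [1] showed that two architectures can then be verified in time polynomial in their size: shallow NNs and Two-Level Lattice (TLL) NNs. They cautioned that this efficiency might be paid for in expressivity. Later work found deep architectures that are hard to verify even with one input [4], [5]. These examples do not locate the boundary between easy and hard architectures.

In this paper, we locate that boundary. Let $\pi(G)$ be the number of input-output paths in the graph $G$ of a NN. We prove that *a class of architectures can be verified in polynomial time if and only if $\pi(G)$ is polynomially bounded on the class*, in the settings and under the hypothesis of Theorem 1. The easy side contains both architectures of [1], every tree-shaped NN of any depth, and every NN of bounded fan-in and logarithmic depth. The hard side is our main contribution. It applies to *every* graph with many paths, however sparse or irregular, so no other wiring can escape it.

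Moreover, the dichotomy applies to feedback control. It holds for every class of graphs already when a single-output NN controls a planar Linear Time-Invariant (LTI) system for two steps. It also answers the concern about expressivity in [1]: the tractable classes are exactly those whose NNs can all be rewritten as TLL NNs of polynomial size.

We conclude with the limits of the dichotomy. For a single output in open loop, we prove it for two broad families of graphs, and we show that it is false for arbitrary graphs. In particular, having many affine regions does not by itself imply hardness. We do not classify the remaining single-output graphs.

**Related work:** Froese, Grillo, Hertrich and Stargalla [4] verify NNs with $n$ inputs and $L$ hidden layers of width $w$ in time $w^{nL}$ times a polynomial. They prove parameterized hardness in $n$, and also in $L$ for fixed $n$. Bournez, Cohen, Cohen and Wurm [5] prove NP-completeness of reachability for one input and width four. These reductions construct graphs that suit them, whereas ours must use a graph that is given. Further algorithms for TLL NNs appear in [6], [7]. The models for our question are the classifications of constraint satisfaction and graphical-model inference by treewidth [8]–[10].

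Several of our tools are classical. Repeated folding was used on layered NNs in [11], [12]. Our algorithm combines Brent's depth reduction [13] with a standard consequence of Helly's theorem [14, Ch. 8]. Obtaining a hard problem from two superincreasing sequences is an idea from knapsack cryptography [15]. Section VII uses a dual form of the bridge search between separated convex hulls [16].

## II. Preliminaries

### A. Notation

We write $y_+=\max\{y,0\}$, and logarithms have base two. All input data are rational and written in binary. Polytopes in specifications are bounded, full-dimensional and given by inequalities. We use the standard bit-size bounds and polynomial-time algorithms for Linear Programs (LPs) [17].

### B. Neural Networks

**Definition 1 (Architecture).** An **architecture** is a directed acyclic graph $G$, without parallel edges, that has a source $s$ and a sink $t\ne s$ such that every vertex lies on an $s$–$t$ path. The other vertices are **neurons**. We write $|G|$ for the number of vertices and $\pi(G)$ for the number of $s$–$t$ paths.

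**Definition 2 (NN on an architecture).** In a **scalar NN on $G$**, the source outputs $x\in\mathbb R^n$. Every other vertex forms a *preactivation*, which is an arbitrary affine function of the outputs of its in-neighbors. A neuron outputs the positive part of its preactivation, and $t$ outputs its preactivation. An **$m$-output NN on $G$** consists of $m$ scalar NNs on $G$ with a common input.

Multi-output TLL NNs are defined by the same parallel composition in [1]. If several outputs share their neurons instead, then each output constraint concerns a scalar NN on the graph with the outputs merged. Weights may be zero, so a NN on a sub-architecture of $G$ is also a NN on $G$. The number $\pi(G)\le 2^{|G|}$ can be computed by dynamic programming.

### C. Two Special Families of Architectures

**Definition 3.** An architecture is **skip-connected** if every neuron has an edge from $s$ and an edge to $t$. The edges among its neurons are arbitrary.

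**Definition 4.** Two neurons are *twins* if they have the same in-neighbors and the same out-neighbors. An architecture is **three-channel** if every class of twins has at least three members.

The second family contains the graphs of fully connected and convolutional NNs with at least three neurons, respectively channels, in every hidden layer.

### D. Complexity Hypotheses

The Exponential Time Hypothesis (ETH) implies that satisfiability of 3-CNF formulas with $\nu$ clauses cannot be decided in time $2^{o(\nu)}$ [18]. An arbitrary class of graphs may be uncomputable and may have large gaps between its sizes. To cover such classes, we use the following version.

**Non-uniform ETH.** There is a $\delta>0$ such that, for all sufficiently large $\nu$, no Boolean circuit of size $2^{\delta\nu}$ decides satisfiability of 3-CNF formulas with at most $\nu$ clauses.

An instance of **Signed Sum** of length $K$ consists of $a\in\mathbb Z^K$ and $b\in\mathbb Z$. It is *solvable* if $\sigma\cdot a=b$ for some $\sigma\in\{-1,1\}^K$. This is Subset Sum after a change of variables. Hence the textbook reduction [19, §34.5.5] turns a formula with $\nu$ clauses into an equivalent instance of length $O(\nu)$ in polynomial time. Instances can be lengthened by appending zeros.

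## III. Main Results

### A. NN Verification Problems

**Problem 1 (Open loop [1]).** Given a NN $f:\mathbb R^n\to\mathbb R^m$ on $G$ and polytopes $P_x$ and $P_y$, decide whether $f(x)\in P_y$ for all $x\in P_x$.

**Problem 2 (Closed loop).** Given such a NN, matrices $A$ and $B$, and polytopes $P_0,\dots,P_T$, decide whether every trajectory of
$$x_{\tau+1}=Ax_\tau+Bf(x_\tau)$$
with $x_0\in P_0$ satisfies $x_\tau\in P_\tau$ for $\tau=1,\dots,T$.

We write $\Lambda$ for the bit length of an instance, including $G$. Our lower bounds hold in each of three **settings**:

- **(a)** Problem 1 with $n\ge1$ and $m\ge2$, on arbitrary architectures;
- **(b)** Problem 2 with $n\ge2$, $m\ge1$ and $T\ge2$, on arbitrary architectures;
- **(c)** Problem 1 with $n\ge1$ and $m=1$, on architectures that are skip-connected or three-channel.

### B. Main Theorems

**Theorem 1 (Dichotomy).** *Fix one of the settings (a)–(c), together with its dimensions and horizon. Let $\mathcal G$ be any set of architectures allowed in that setting.*

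1. *If $\pi(G)\le|G|^{O(1)}$ on $\mathcal G$, then NNs on $\mathcal G$ can be verified in polynomial time.*
2. *Otherwise, they cannot be verified in polynomial time unless the non-uniform ETH fails.*

Theorem 1 follows from two unconditional results about individual graphs.

**Theorem 2 (Algorithm).** *On every architecture $G$, Problem 1 can be solved in time $(2m\,\pi(G))^{O(n)}\Lambda^{O(1)}$, and Problem 2 can be solved in time $(2m\,\pi(G))^{O(nT)}\Lambda^{O(1)}$.*

**Theorem 3 (Reduction).** *Let $\kappa(G)=\lfloor\log\pi(G)/5000\rfloor$. In each of the settings (a)–(c), there is a polynomial-time algorithm that takes an allowed architecture $G$ and a Signed Sum instance of length $1\le K\le\kappa(G)$. It returns a NN on $G$ and a specification that is violated if and only if the instance is solvable.*

*In setting (a), lengths up to $r\,\kappa(G)$ are allowed whenever $n\ge2r-1$ and $m\ge2r$.*

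We have not optimized the constants. For explicitly given families, the usual uniform hypotheses suffice.

**Corollary 1.** *Fix a setting, and let $G_1,G_2,\dots$ be allowed architectures such that $G_N$ can be constructed in time $N^{O(1)}$. If $\pi(G_N)=N^{\omega(1)}$, then ETH rules out polynomial-time verification on this family. If $\pi(G_N)\ge2^{N^{\Omega(1)}}$, then verification is coNP-complete.*

The dependence on $n$ in Theorem 2 is also optimal, up to a constant factor in the exponent.

**Corollary 2.** *Suppose that, for some $\epsilon>0$, the set $\mathcal G$ contains infinitely many graphs with $\pi(G)\ge|G|^\epsilon$. Under the non-uniform ETH, Problem 1 on $\mathcal G$ with $m=n$ cannot be solved in time $\pi(G)^{o(n)}\Lambda^{O(1)}$.*

Finally, recall that a scalar TLL NN of size $(N,M)$ computes a maximum of $M$ minima, each taken over a subset of $N$ given affine functions [1].

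**Corollary 3.** *Fix $n$. Then $\pi(G)$ is polynomially bounded on $\mathcal G$ if and only if every scalar NN on every $G\in\mathcal G$ equals a TLL NN of size $|G|^{O(1)}$.*

Thus, in the settings of Theorem 1, a class of graphs that is superpolynomially more succinct than the TLL architecture must lose polynomial-time verification. These statements concern unrestricted weights. Conditions on the weights, such as sign constraints or weight sharing, may make a hard graph easy.

### C. Proof Sketch of Main Theorems

*1) Core Theorem: Folding on an Arbitrary Architecture.* A **fold** is a map $y\mapsto|y-c|$. An architecture **realizes** a function on an interval if some scalar NN on it, with one input, equals the function on that interval.

**Theorem 4.** *Every architecture $G$ realizes every composition of at most $\lfloor\log\pi(G)/540\rfloor$ folds on any bounded interval. The weights can be computed in polynomial time.*

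The folds are prescribed, and this is what allows us to store a hard instance in them. The difficulty is that $G$ need not have layers or short undirected cycles. Its paths may separate and meet again at many different scales. We therefore sweep through $G$ while keeping many copies of the current value. Each step either passes the copies on, or merges groups of them and applies further folds. A potential function shows that the folds gained pay for the copies lost.

*2) Theorems 2 and 3.* For Theorem 2, we unfold the NN into an expression with at most $\pi(G)$ occurrences of the input and rebalance it to logarithmic depth. Helly's theorem then lets us consider only $n$ gates at a time at each depth. For Theorem 3, we use folds to compute the distances to two exponentially large sets. The sets intersect exactly when a Signed Sum instance is solvable.

## IV. Algorithm to Verify NNs with Few Paths

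This section proves Theorem 2 by way of two propositions.

A **circuit** is a list of gates. Each gate $v$ reads at most three earlier gates. It forms two affine functions $\alpha_v$ and $\beta_v$ of their outputs and of $x$, and it outputs $\max\{\alpha_v,\beta_v\}$ or $\min\{\alpha_v,\beta_v\}$, according to its type. The *depth* of $v$ is the largest number of gates on a path ending at $v$.

**Proposition 1.** *A scalar NN on $G$ can be converted, in time polynomial in $\pi(G)$ and $\Lambda$, into an equivalent circuit of depth at most $2+2\log_{3/2}\pi(G)$.*

*Proof.* Drop zero weights and unfold the NN into an expression tree. Its operations are binary sums, multiplications by nonzero constants, and positive parts. Its leaves are constants and at most $\pi(G)$ linear functions of $x$, which we call *variable leaves*. The tree has size $O(\pi(G)|G|)$.

Let $e$ be a subexpression. We claim that the whole expression equals
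$$\min\{\max\{\gamma e+h,\ \underline h\},\ \overline h\},\tag{1}$$
where $\gamma$ is a constant and $\underline h\le\overline h$ pointwise. Each of $h,\underline h,\overline h$ is an expression, no larger than the original, that uses only variable leaves outside $e$, each at most once. We also allow $\underline h=-\infty$ and $\overline h=+\infty$.

To see this, start at $e$ with $(\gamma,h,\underline h,\overline h)=(1,0,-\infty,+\infty)$ and walk to the root.

- At a sum, add the other summand to $h$, $\underline h$ and $\overline h$.
- At a multiplication, multiply all four entries, and exchange the last two if the constant is negative.
- At a positive part, replace $\underline h$ and $\overline h$ by their positive parts.

Each step preserves (1).

Now suppose the expression has $\ell$ variable leaves. If $\ell=0$, one gate suffices. If $\ell=1$, apply (1) with $e$ the variable leaf, which takes two gates. If $\ell\ge2$, descend toward the child with more variable leaves until their number is at most $2\ell/3$. The resulting subexpression $e$ has more than $\ell/3$ of them. Hence each of $e,h,\underline h,\overline h$ has at most $2\ell/3$. Convert these recursively and combine them with two gates.

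This gives the stated depth. The recursion has four branches and depth $O(\log\ell)$, so it takes polynomial time. ∎

For a set $U$ of gates, let $\langle U\rangle$ consist of $U$ and all gates on which it depends. The **pattern** of a point $x$ records, for each gate $v$, whether $\alpha_v>\beta_v$ at $x$. Given a polytope $P\subset\mathbb R^n$, let $\Sigma(U)$ be the set of patterns of points of $P$, restricted to $\langle U\rangle$.

**Proposition 2.** *If $U$ is a nonempty set of gates of depth at most $D$, then $|\Sigma(U)|\le|U|^n16^{nD}$. The set $\Sigma(U)$ can be listed in time equal to this bound times a polynomial in the input length.*

*Proof.* A candidate pattern $\sigma$ on $\langle U\rangle$ selects a branch of every gate. This turns each $\alpha_v-\beta_v$ into an affine function $z_v^\sigma$ of $x$. By induction over the gates, $x$ has pattern $\sigma$ exactly when it satisfies $z_v^\sigma(x)>0$ or $z_v^\sigma(x)\le0$ for each $v$, as $\sigma$ prescribes.

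All these systems have coefficients of polynomial bit length. Hence we can compute one $\varepsilon>0$, of polynomial bit length, such that every system feasible in $P$ remains feasible when "$>0$" is replaced by "$\ge\varepsilon$". Let $Q_\sigma\subseteq P$ be the resulting compact polyhedron. Then
$$Q_\sigma=\bigcap_{u\in U}Q_{\sigma|\langle u\rangle}.$$

Let $\sigma\in\Sigma(U)$, and let $x^*$ be the lexicographically least point of $Q_\sigma$. The points of $\mathbb R^n$ that are lexicographically smaller than $x^*$ form a convex set disjoint from $Q_\sigma$. By Helly's theorem, this set is already disjoint from the intersection of at most $n$ of the sets $Q_{\sigma|\langle u\rangle}$. So $x^*$ is the least point of $Q_{\sigma|\langle V\rangle}$ for some $V\subseteq U$ with $|V|=\min\{n,|U|\}$. Since $x^*$ has pattern $\sigma$, we obtain
$$|\Sigma(U)|\le\sum_{V\subseteq U,\ |V|=\min\{n,|U|\}}|\Sigma(V)|.\tag{2}$$
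We can also list $\Sigma(U)$ from the lists $\Sigma(V)$: compute each least point by LPs and evaluate the circuit there.

Let $R_d$ be the largest value of $|\Sigma(V)|$ over sets $V$ of at most $n$ gates of depth at most $d$, so that $R_0=1$. Such a set reads a set $V'$ of at most $3n$ gates of depth at most $d-1$. Each pattern in $\Sigma(V')$ has at most $2^n$ extensions to $\langle V\rangle$, and each extension can be tested by an LP. Applying (2) to $V'$ gives
$$R_d\le2^n\binom{3n}{n}R_{d-1}\le16^nR_{d-1}.$$
The corresponding recursive listing takes time $d\,16^{nd}$ times a polynomial. One more application of (2) completes the proof. ∎

*Proof of Theorem 2.* Apply Proposition 1 to each output. Then apply Proposition 2 with $U$ the set of $m$ output gates. For each listed pattern, weaken its strict inequalities to obtain the closure of its set of points. This covers $P$ by at most $(256\,m\,\pi(G)^{14})^n$ polyhedra, on each of which $f$ is a known affine function.

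For Problem 1, take $P=P_x$ and solve one LP for each polyhedron and each output constraint.

For Problem 2, compute such a cover of each of $P_0,\dots,P_{T-1}$, and check the times $\tau=1,\dots,T$ in order. If the earlier checks succeeded, then every trajectory visits a member of each of the first $\tau$ covers. For each choice of these members, the admissible $x_0$ form a polyhedron on which $x_\tau$ is affine. So each constraint of $P_\tau$ is again checked by an LP. ∎

## V. Folding on an Arbitrary Architecture

This section proves Theorem 4. All functions that occur are bounded. A neuron can therefore **relay** any function available as its preactivation: it adds a large constant, which its out-neighbors subtract.

**Proposition 3.** *An architecture $H$ realizes every composition $F$ of at most $g$ folds, on any bounded interval $I$, in each of the following cases:*

1. *$g=1$ and $\pi(H)\ge2$;*
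2. *the sink has at least $2^g$ in-neighbors;*
3. *the source has at least $2^g$ out-neighbors.*

*Proof.* 1) The identity is realized by relaying, so let $F(y)=|y-c|$. Two distinct paths contain two distinct, internally disjoint subpaths with the same ends. Since there are no parallel edges, one of these subpaths has an interior neuron. Relay $y$ to their common start. Let that subpath deliver $(y-c)_+$, and let the other deliver $y$. Their common end forms $2(y-c)_+-(y-c)=F(y)$, which is relayed to $t$.

For the other cases, note that $F$ has at most $2^g$ affine pieces, all of slope $\pm1$, and that the last has slope $1$. Thus
$$F(y)=\beta+y+2\sum_{i=1}^p(-1)^{p-i}(c_i-y)_+\tag{3}$$
with $c_1<\dots<c_p$ and $p+1\le2^g$. Enlarge $I$ to a closed interval containing every $c_i$.

2) Let $c_0=\min I$, and choose in-neighbors $w_0,\dots,w_p$ of $t$, listed in a topological order. Give every vertex $w\ne t$ a threshold $c(w)$, nondecreasing in this order, with $c(s)=c_0$ and $c(w_i)=c_i$. Each neuron $w$ can output $(y-c(w))_+$ using any one in-neighbor $u$, because
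$$\big((y-c(u))_+-(c(w)-c(u))\big)_+=(y-c(w))_+ .$$
For $u=s$, we use that $(y-c_0)_+=y-c_0$ on $I$. Finally, $F$ is an affine function of $(y-c_0)_+,\dots,(y-c_p)_+$ on $I$.

3) Keep one outgoing edge of every neuron. The kept edges form a tree rooted at $t$. Mark $p+1$ out-neighbors of $s$, and number them $1,\dots,p+1$ in a postorder of this tree. The marks in any subtree are then consecutive. If the root of the subtree is marked, its mark is the largest.

Put $\phi_i=2(-1)^{p-i}(c_i-y)_+$ for $i\le p$, and put $\phi_{p+1}=y$. Let $\Phi_w$ be the sum of the $\phi_i$ over the marks in the subtree of $w$. Working from the leaves, we arrange that $\Phi_w$ is an affine function of the output of $w$.

If a neuron $w$ is unmarked or has mark $p+1$, it relays $\Phi_w$. Otherwise, let $w$ have mark $b\le p$, and let its subtree have marks $a,\dots,b$. Using its children and its edge from $s$, give $w$ the preactivation
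$$z=(c_b-y)+\sum_{i=a}^{b-1}(-1)^{b-i}(c_i-y)_+ .$$
For $y\ge c_b$, we have $z\le0$ and $\Phi_w=0$. For $y<c_b$, the value $z$ is an alternating sum of nonincreasing nonnegative terms, so $z\ge0$. In both cases $\Phi_w=2(-1)^{p-b}z_+$.

The root $t$ is unmarked or has mark $p+1$. It can therefore form $\beta+\Phi_t$, which equals $F$ by (3). ∎

Now fix $G$. Let $q(v)$ be the number of paths from $v$ to $t$, and call $\lfloor\log q(v)\rfloor$ the **level** of $v$. Levels do not increase along edges, and $t$ has level $0$.

**Definition 5 (Front).** A **front** $(S,l)$ is a nonempty set $S$ of vertices of level $l$, with $s\notin S$. Its **potential** is
$$\Psi(S,l)=\log|S|+l/2 .$$
The front **carries** a function $y$ of the input if the neurons of level greater than $l$ can be given weights with the following property. For every $u\in S$, the function $y$ is an affine function of the outputs of those in-neighbors of $u$ that equal $s$ or have level greater than $l$.

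**Proposition 4.** *For every front $(S,l)$ with $l\ge24$, there are a front $(S',l')$ with $l'<l$ and an integer $g\ge0$ such that:*

1. *$\Psi(S',l')\ge\Psi(S,l)-270g$; and*
2. *if $(S,l)$ carries $y$, then $(S',l')$ carries $F\circ y$ for every composition $F$ of at most $g$ folds.*

*Proof.* Call the set of neurons with level in $(l-24,\,l]$ the *band*. A *crossing* is a path that starts in $S$, ends at level at most $l-24$, and has all its other vertices in the band. Let $\chi(v)$ be the number of crossings that end at $v$. Every path from $S$ to $t$ begins with exactly one crossing, so
$$\sum_v\chi(v)q(v)=\sum_{u\in S}q(u)\ge|S|\,2^l .$$

For $i\ge24$ and $j\ge0$, let $V_{ij}$ be the set of vertices $v$ of level $l-i$ with $2^j\le\chi(v)<2^{j+1}$. The last display gives $\sum_{i,j}|V_{ij}|\,2^{j-i+2}\ge|S|$. We also have
$$\sum_{i\ge24}\sum_{j\ge0}2^{3i/4-2j}\,2^{j-i+2}=\frac1{8(1-2^{-1/4})}<1 .$$
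Hence some pair $i,j$ satisfies
$$|V_{ij}|\ge|S|\,2^{3i/4-2j}.\tag{4}$$
Fix this pair and put $l'=l-i$. We will assign weights only in the band, all of whose levels lie in $(l',l]$.

*Case 1: $j\le i/8$.* Take $S'=V_{ij}$ and $g=0$. Let every band neuron reachable from $S$ relay $y$. Then $(S',l')$ carries $y$. By (4), the potential increases by at least $i/4-2j\ge0$.

*Case 2: $j>i/8$.* Here $j\ge4$. For $v\in V_{ij}$, let $S_v\subseteq S$ be the set of starting points of the crossings that end at $v$. Then $|S_v|<2^{j+1}$. Each $u\in S$ belongs to fewer than $2^{i+1}$ of these sets, because
$$\sum_{v:\,u\in S_v}q(v)\le q(u)<2^{l+1}.$$
A greedy choice therefore gives a set $S'\subseteq V_{ij}$, of size at least $|V_{ij}|\,2^{-i-j-2}$, whose sets $S_v$ are pairwise disjoint. By (4),
$$\Psi(S,l)-\Psi(S',l')\le 3i/4+3j+2\le10j.\tag{5}$$

For $v\in S'$, let $H_v$ be the union of the crossings that end at $v$, together with a new source joined to each vertex of $S_v$. This is an architecture with sink $v$. Different $H_v$ have no neuron in common. Indeed, splicing two crossings at a common neuron would give a common element of their sets $S_v$.

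The number of paths from a given $u\in S$ to a given band neuron $w$ is at most $q(u)/q(w)<2^{24}$. If $v$ has $d_v$ in-neighbors in $H_v$, it follows that
$$2^j\le\chi(v)\le2^{24}\,|S_v|\,d_v .$$
Hence $|S_v|$ or $d_v$ is at least $2^{(j-24)/2}$. Moreover, $\pi(H_v)\ge\chi(v)\ge2$. By Proposition 3, every $H_v$ realizes every composition $F$ of at most
$$g=\max\{1,\lfloor(j-24)/2\rfloor\}\ \ge\ j/27$$
folds on the range of $y$.

Since $(S,l)$ carries $y$, the edges from the new sources can be simulated in $G$. Since the $H_v$ are disjoint, their weights can be installed simultaneously. Thus $(S',l')$ carries $F\circ y$, and the loss in (5) is at most $270g$. ∎

*Proof of Theorem 4.* Write $\pi=\pi(G)$, and let $S_l$ be the set of out-neighbors of $s$ of level $l$. Some $l$ satisfies $|S_l|\,2^{l/2}\ge\sqrt\pi/8$, since otherwise
$$\pi\le\sum_l|S_l|\,2^{l+1}<\frac{\sqrt\pi}{4}\sum_{0\le l\le\log\pi}2^{l/2}<\pi .$$
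The front $(S_l,l)$ carries the input and has potential $\Psi_0\ge\frac12\log\pi-3$.

Apply Proposition 4 repeatedly, until we reach a front $(S,l)$ with $l<24$. Let $\Psi$ be its potential. The vertices reachable from $S$ have not yet been given weights. Together with a new source joined to $S$, they form an architecture. By Proposition 3(3), it realizes $\lfloor\log|S|\rfloor$ further folds, and
$$\lfloor\log|S|\rfloor\ge\max\{0,\Psi-13\}\ge(\Psi-13)/270 .$$

The earlier steps provide at least $(\Psi_0-\Psi)/270$ folds. The total is therefore at least $(\log\pi-32)/540$. Being an integer, it is at least $\lfloor\log\pi/540\rfloor$. Distribute the prescribed folds, in order, among the steps.

The numbers $q(v)$ and $\chi(v)$ are computed by dynamic programming, and there are at most $|G|$ steps. Each use of Proposition 3 involves at most $|G|$ breakpoints, which are signed sums of the fold parameters. Hence all weights have polynomial bit length and are found in polynomial time. ∎

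## VI. Hardness of Verifying NNs with Many Paths

This section proves Theorem 3 by way of three propositions. Theorem 1 and the corollaries then follow.

For $c\in\mathbb Z^k$, put $Z(c)=\{\sigma\cdot c:\sigma\in\{-1,1\}^k\}$, and let $D_c(y)$ be the distance from $y$ to $Z(c)$. Call $c$ **superincreasing** if $c_j>\sum_{i>j}c_i$ for $j=1,\dots,k$.

**Proposition 5.** *If $c\in\mathbb Z^k$ is superincreasing, then $D_c$ is a composition of $k+1$ folds:*
$$D_c(y)=\big|\cdots\big|\,||y|-c_1|-c_2\big|\cdots-c_k\big| .$$

*Proof.* Let $c'=(c_2,\dots,c_k)$. The set $Z(c)$ consists of $c_1+Z(c')\subset(0,\infty)$ and its mirror image. Thus $D_c(y)=D_{c'}(|y|-c_1)$. Use induction, starting from $Z=\{0\}$ for $k=0$. ∎

Consider a Signed Sum instance $(a,b)$ of length $rk$, and split $a$ into blocks $a^1,\dots,a^r\in\mathbb Z^k$. Put
$$E=1+|b|+\|a\|_1,\qquad C=2rE,\qquad c_j=C\,2^{k-j},\qquad\rho=C\,2^k .$$
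Each $c_j$ exceeds the sum of the later entries by $C>E$. So $c$ and all the vectors $c+a^i$ are superincreasing. On the box in $\mathbb R^{2r-1}$ given by $|y_i|\le\rho$ for $i\le r$ and $|w_i|\le E$ for $i<r$, define
$$\Delta(y,w)=\sum_{i=1}^r\big(D_c(y_i)+D_{c+a^i}(y_i+w_i)\big),\qquad\text{where }w_r=b-\sum_{i<r}w_i .\tag{6}$$

**Proposition 6.** *The minimum of $\Delta$ is $0$ if $(a,b)$ is solvable, and is at least $1$ otherwise.*

*Proof.* Given a solution $(\sigma^1,\dots,\sigma^r)$, take $y_i=\sigma^i\cdot c$ and $w_i=\sigma^i\cdot a^i$. Then $\Delta=0$.

Conversely, suppose $\Delta(y,w)<1$. Let $\tilde\sigma^i\cdot c$ and $\sigma^i\cdot(c+a^i)$ be nearest points for the two distances in the $i$th summand. By the triangle inequality,
$$\sum_{i=1}^r\big|(\sigma^i-\tilde\sigma^i)\cdot c+\sigma^i\cdot a^i-w_i\big|<1 .\tag{7}$$
Since $|w_i|\le rE$, we get $|(\sigma^i-\tilde\sigma^i)\cdot c|<1+E+rE<2C$. Distinct sign vectors give points of $Z(c)$ at distance at least $2C$, so $\sigma^i=\tilde\sigma^i$. Now (7) gives $|\sum_i\sigma^i\cdot a^i-b|<1$. The left side is an integer, so it is zero. ∎

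**Proposition 7.** *Let $G$ be skip-connected or three-channel, with $\pi=\pi(G)\ge16$. Then $G$ contains two sub-architectures that have no neuron in common and have at least $\pi^{1/4}/2$ paths each.*

*Proof.* Suppose first that $G$ is skip-connected, and order its neurons topologically. Let $\alpha_i$ count the directed paths among the first $i$ neurons, and let $\beta_i$ count those among the remaining neurons. Both counts include single vertices and the empty path. Then $\alpha_i\beta_i\ge\pi$, $\alpha_0=1$ and $\alpha_{i+1}\le2\alpha_i$. For the first $i$ with $\alpha_i\ge\sqrt\pi$, we therefore have $\beta_i\ge\sqrt\pi/2$. Every nonempty path extends directly to $s$ and $t$. So each part gives an architecture with at least $\sqrt\pi/2-1\ge\pi^{1/4}/2$ paths.

Now suppose that $G$ is three-channel. Split each class $X$ of twins into parts of sizes $\lceil|X|/2\rceil$ and $\lfloor|X|/2\rfloor$. The product of these sizes is at least $|X|^{1/2}$. Give one part to each of two sub-architectures, and let $\pi_1,\pi_2$ be their path counts. From one class to another, either all edges are present or none is. Summing over the $s$–$t$ paths $\Gamma$ in the graph of classes, we obtain
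$$\pi_1\pi_2\ge\sum_\Gamma\prod_{X\in\Gamma}|X|^{1/2}\ge\Big(\sum_\Gamma\prod_{X\in\Gamma}|X|\Big)^{1/2}=\sqrt\pi .$$

Start with all the larger parts in the first sub-architecture, and exchange the parts of one class at a time. The ratio $\pi_1/\pi_2$ starts at or above $1$, ends at or below $1$, and changes by a factor of at most $4$ per exchange. At some point it lies in $[1/2,2]$, and then both counts are at least $\pi^{1/4}/2$. ∎

*Proof of Theorem 3.* Let $k=\kappa(G)\ge1$, so that $\log\pi(G)\ge5000k$. Pad the instance to length $rk$, where $r=1$ in settings (b) and (c). Surplus inputs range over $[0,1]$ and are ignored, and surplus outputs are zero. Each half-space specification below is intersected with a box large enough to contain all attainable values.

*Setting (a).* By Proposition 5 and Theorem 4, each of the $2r$ distances in (6) is computed on the box by a scalar NN on $G$. Use these NNs as outputs, and require their sum to be at least $1/2$. By Proposition 6, the requirement is violated exactly when the instance is solvable.

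*Setting (c).* Each sub-architecture from Proposition 7 has at least $2^{1250k-1}$ paths, and $1250k-1\ge540(k+1)$. So one of them realizes $D_c(y)$ and the other realizes $D_{c+a}(y+b)$. The sink adds the two, and we again require a value of at least $1/2$.

*Setting (b).* We store both distance functions in one NN, at different scales. Let $\mu=4\rho$, and let $d\in\mathbb Z^{2k}$ be $\mu(c+a)$ followed by $c$. Then $d$ is superincreasing, and
$$Z(d)=\mu Z(c+a)+Z(c).$$
This set consists of translates of $Z(c)\subset[-\rho,\rho]$ whose centers are at least $4\rho$ apart. Fix one center $z^*\in\mu Z(c+a)$. For $|y|\le\rho$, we have
$$D_d(z^*+y)=D_c(y),\qquad\Big|\tfrac1\mu D_d\big(\mu(y+b)\big)-D_{c+a}(y+b)\Big|\le\tfrac14 .\tag{8}$$

Put $\xi^*=\mu(z^*-b)/(\mu-1)$, and consider the planar system
$$\xi_{\tau+1}=\mu\xi_\tau,\qquad\eta_{\tau+1}=\mu\eta_\tau+u_\tau/\mu,\qquad u_\tau=D_d(\xi_\tau+\xi^*).$$
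Let $P_0$ be given by $\xi_0=z^*+y-\xi^*$ with $|y|\le\rho$, and $0\le\eta_0\le1$. The controller is a composition of $2k+1$ folds. By Theorem 4, $G$ realizes it on an interval containing all values of $\xi_0$ and $\xi_1$.

Our choice of $\xi^*$ gives $\xi_1+\xi^*=\mu(y+b)$. Therefore, by (8),
$$\eta_2=\mu^2\eta_0+u_0+u_1/\mu$$
differs from $\mu^2\eta_0+\Delta(y)$ by at most $1/4$. By Proposition 6, the requirement $\eta_2\ge1/2$ is violated exactly when the instance is solvable. Send any surplus state coordinates to zero, and let the other polytopes $P_\tau$ be large boxes. ∎

**Remark 1.** The reduction in setting (a) also applies to forward invariance, the control property considered in [1]. Rescale the input box to $[0,1]^n$, and subtract $1/2$ from one output. Then take $A=0$ and choose $B$ so that the next state is $\epsilon(\Delta-1/2,0,\dots,0)$. For small $\epsilon>0$, the box is invariant exactly when the instance is unsolvable.

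*Proof of Theorem 1.* Part 1 follows from Theorem 2. For part 2, suppose that $\pi$ is not polynomially bounded on $\mathcal G$, but that a polynomial-time verifier exists. For every $\epsilon>0$, the set $\mathcal G$ contains graphs with $|G|\le\pi(G)^\epsilon$ and arbitrarily large $\pi(G)$.

For such a graph, Section II-D and Theorem 3 reduce satisfiability for $\nu=\Theta(\log\pi(G))$ clauses to verification on $G$. Hard-wire $G$ into this reduction and append the verifier. The result is a Boolean circuit of size
$$(\nu|G|)^{O(1)}\le2^{O(\epsilon)\nu}\,\nu^{O(1)},$$
where the constants do not depend on $\epsilon$. For small $\epsilon$, this contradicts the non-uniform ETH. ∎

*Proof of Corollary 1.* Given a Signed Sum instance of length $K$, find the first $N$ with $\kappa(G_N)\ge K$ and apply Theorem 3. Under the first assumption $N=2^{o(K)}$, and under the second $N=K^{O(1)}$. For membership in coNP, guess the activations of all neurons at all times, guess a violated constraint, and solve an LP, as in [3]. ∎

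*Proof of Corollary 2.* With $m=n=2r$, Theorem 3 handles $\nu=\Theta(n\log\pi(G))$ clauses. It produces instances with $\Lambda\le n^{O(1)}\pi(G)^{O(1/\epsilon)}$. For a sufficiently large fixed $n$, the assumed algorithm would give circuits of size $2^{\delta\nu}$ for infinitely many $\nu$. ∎

*Proof of Corollary 3.* The bound on the cover in the proof of Theorem 2 does not depend on $P$. So a scalar NN on $G$ uses $N\le(256\,\pi(G)^{14})^n$ distinct affine functions on $\mathbb R^n$. A continuous piecewise affine function is a maximum of minima of its affine functions, with one minimum for each region of the arrangement defined by their pairwise differences [20]. This gives a TLL NN with $M=O(N^{2n})$.

Conversely, let $k+1=\lfloor\log\pi(G)/540\rfloor\ge1$. By Theorem 4, $G$ realizes $D_c$ for $c=(2^{k-1},\dots,2,1)$ on $[-2^k,2^k]$. This function uses the $2^k$ distinct affine functions $y-z$ with $z\in Z(c)$. Any equivalent TLL NN therefore has $N\ge2^k\ge\pi(G)^{1/540}/4$. ∎

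## VII. Polynomial-time Algorithm for an Exceptional Family

This section shows that setting (c) cannot be extended to all graphs, even if every neuron has an edge to the output.

A **chain architecture** has neurons $v_0,\dots,v_L$, and $v_0$ is the only out-neighbor of $s$. For each $j<L$, it has a layer of neurons, of any width, that read only $v_j$ and are read by $v_{j+1}$. Every neuron also has an edge to $t$.

With layers of width two, a chain has at least $2^L$ paths and can compute $L$ folds. By Corollary 1, verifying two outputs on these graphs is coNP-complete. The same holds for one output if edges from $s$ to all neurons are added.

**Theorem 5.** *Problem 1 with $m=1$ can be solved in polynomial time on chain architectures.*

*Proof.* It suffices to maximize the output, since it can be negated. Let $y_j$ be the output of $v_j$. Then $y_{j+1}=F_j(y_j)$, and the NN outputs $\sum_{j=0}^Lg_j(y_j)$. Here $F_j$ and $g_j$ are explicit continuous piecewise affine functions with polynomially many pieces. The range $I_0$ of $y_0$ is an interval found by LPs. Put $I_{j+1}=F_j(I_j)$.

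Let $C_0$ consist of the endpoints of $I_0$ and the breakpoints of $F_0$ and $g_0$ in it. Let $C_{j+1}$ consist of $F_j(C_j)$ and the breakpoints in $I_{j+1}$ of $g_{j+1}$ and, if it is defined, of $F_{j+1}$. These sets have polynomial size. They cut each $I_j$ into closed intervals, which we call the *segments of stage $j$*; if $I_j$ is a point, it is its own segment. On a segment $J$, both $F_j$ and $g_j$ are affine. The image $F_j(J)$ is a point or a union of segments of stage $j+1$.

Let $W_j(y)$ be the value of $\sum_{i\ge j}g_i(y_i)$ when $y_j=y$. For a segment $J$ of stage $j$, define
$$h_J(\lambda)=\max_{y\in J}\big(W_j(y)+\lambda y\big).$$
If $j=L$ or $F_j$ is constant on $J$, then $W_j$ is affine on $J$, and the maximum is found by evaluating the endpoints. Otherwise, write $F_j(y)=\alpha y+\beta$ and $g_j(y)=\gamma y+\delta$ on $J$. With $\lambda'=(\lambda+\gamma)/\alpha$, we have
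$$h_J(\lambda)=\delta-\beta\lambda'+\max_{J'\subseteq F_j(J)}h_{J'}(\lambda'),\tag{9}$$
where $J'$ ranges over segments of stage $j+1$.

The function $h_J$ is a maximum of finitely many lines whose slopes lie in $J$. Hence, if a segment $J'$ lies to the left of a segment $J''$ of the same stage, then $h_{J''}-h_{J'}$ is nondecreasing. So there is a threshold $\theta\in[-\infty,+\infty]$ such that $h_{J''}(\lambda)\ge h_{J'}(\lambda)$ exactly when $\lambda\ge\theta$.

Each of these lines comes from an endpoint of a segment or a breakpoint of $W_j$. Such a point solves a linear equation obtained by composing at most $L$ affine pieces. The lines therefore have coefficients of polynomial bit length, and so does every finite threshold. Consequently, a threshold can be found exactly from polynomially many evaluations of $h_{J'}$ and $h_{J''}$, using bisection and continued fractions [17].

Compute the thresholds for all pairs of segments, at stages $L,L-1,\dots,1$ in turn. Once those of the later stages are known, comparisons with them identify a maximizing $J'$ in (9). An evaluation of $h_J$ then needs only one recursive call, so it takes polynomial time. The maximum output is the largest value of $h_J(0)$ over the segments of stage $0$. ∎
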